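# The limits of overcoming model simplifications through the choice of prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A simplified model can sometimes be made to report the correct predictive uncertainty by changing only the prior used to calibrate it. Mathews and Vial gave a rank condition that is sufficient for this in linear Gaussian problems, and left over-constrained and nonlinear models open. This paper replaces their condition with one that is necessary and sufficient. For a linear Gaussian reference model, the new condition covers every simplified model, linear or not, and every prior, Gaussian or not. It can be met with one parameter per prediction, however many measurements are used.

Two further results determine what is possible when the condition fails. For linear models, a single eigenvalue quantity gives the least overconfidence achievable by any prior, and a conservative prior exists exactly when it is at most one. A Riccati equation then yields the smallest conservative covariance. Finally, the least expected Kullback–Leibler error over all priors is identified with the optimality gap of an entropic transport problem. This last result allows nonlinear, non-Gaussian reference models and has a closed form in the linear Gaussian case.

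## 1. Introduction

Predictions for environmental systems are usually made with models that omit much of what is believed about the system. During calibration the retained parameters absorb the effects of the omitted ones, and the resulting posterior can be both biased and too narrow.

One remedy is to keep the simulator and the measurement error model, and to alter the prior. This is attractive because the prior, or regularization term, is an input to any calibration code. The purpose of this paper is to establish how much this remedy can achieve.

### 1.1 Related Work

The framework used here is due to Mathews and Vial [14]. They link a reference model, with stacked data and prediction matrix $Z$, to a simplified model $ZC$. Their Proposition 3 shows that a modified Gaussian prior reproduces the reference prediction posterior if

$$\operatorname{rank}(ZC)=\operatorname{rank}(Z). \tag{1}$$

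This requires as many parameters as there are independent measurements and predictions together. Their Propositions 2 and 4 give sufficient conditions for two particular priors to be conservative. They list over-constrained calibration, nonlinear simulators and nonlinear parameterizations as open problems.

Most other treatments of model error modify the likelihood, through a discrepancy term [12] or an approximation error model [10]. Schneider and Helin [17] recently chose the mean and covariance of such an error model by minimizing the expected Kullback–Leibler divergence between posteriors. The same criterion is used in Section 5.3, with the prior as the variable. A further option is to choose or project the observations so that model error is suppressed [3, 5].

In goal-oriented inference the reduced model is designed for the predictions. Lieberman and Willcox [13] construct a low-dimensional basis that replicates Gaussian predictions exactly. Spantini et al. [18, Lemma 2.2] give an exact model whose parameters are the predictions themselves, with an inflated noise covariance. The possibility of an exact low-dimensional description is therefore known. The question here is which *given* models can be made exact with the noise model unchanged. In a filtering setting, Berry and Harlim [1] tune a reduced model so that its reported covariance agrees with its actual error, which is the property sought in Section 5.2.

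The proofs draw on several established ideas:

- The rigidity argument in Proposition 1 is in the spirit of the characterization of conjugate priors in [6].
- Proposition 2 uses Stein's identity [19], the strict bounded real lemma [16], and the link between Riccati equations and structured perturbations of eigenvalues [8].
- Proposition 3 uses entropy projection and its duality [4, 15]. Its Gaussian coupling is the known solution of entropic transport between Gaussians [9]. Entropic transport has also been used, in a different way, to correct misspecified simulators [20].

### 1.2 Approach and Contributions

The simplified model is held fixed and the prior ranges over all measures. The negative results therefore cannot be avoided by a more elaborate prior.

1. Proposition 1 replaces (1) with a necessary and sufficient condition, which includes over-constrained and nonlinear simplified models.
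2. Proposition 2 gives a necessary and sufficient condition for a linear model to admit a conservative prior, and constructs the best one.
3. Proposition 3 determines the least information loss over all priors.

Section 2 defines the problem, Section 3 records the reference solution, and Section 4 puts linear simplified models in a standard form. The results are stated in Section 5 and discussed in Section 6. Appendix A contains an example, and the remaining appendices contain the proofs.

## 2. Problem Definition

The data $d\in\mathbb R^{D_d}$ and predictions $p\in\mathbb R^{D_p}$ are written as

$$d=g+n_d,\qquad p=y+n_p .$$

Here $(g,y)$ is the random output of the reference model. The errors $n_d$ and $n_p$ are zero mean Gaussian vectors, independent of each other and of $(g,y)$. The covariance of $n_d$ is assumed positive definite, and the data are scaled so that it equals $I$. The covariance of $n_p$ is arbitrary. The reference law of $(d,y)$ is denoted by $\mathbb P$, and $\mathbb E$ denotes expectation under the reference model.

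### 2.1 Simplifications

A simplified model is a Borel map $\tilde Z=(\tilde G,\tilde Y)$ from parameters $v\in\mathbb R^{D_v}$ to outputs $(g,y)$. It is used with the same error terms as the reference model. The linear models of [14] have $\tilde Z=ZC$ for a simplification matrix $C$.

**Definition 1 (Compensated Scheme).** A *prior* is a Borel measure $\pi$ on $\mathbb R^{D_v}$ such that

$$\exp\bigl(-\tfrac12|d-\tilde G(v)|^2\bigr)\,\pi(dv)$$

has finite, positive mass for every $d$. Normalizing this measure gives the posterior of $v$, and the induced law of $y=\tilde Y(v)$ is denoted by $\hat p_\pi(\cdot\,|d)$. The prior is *proper* if it has finite mass. It is *exact* if the resulting posterior of $p$ equals the reference posterior for all $d$.

Convolution with a Gaussian is injective, so exactness for $p$ is equivalent to exactness for $y$. Improper priors are admitted so as to include the flat directions of the data driven scheme in [14].

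**Definition 2 (Overconfidence and Information Loss).** Let $m_\pi(d)$ be the mean of $\hat p_\pi(\cdot\,|d)$. The reported and actual error matrices are

$$V_\pi=\mathbb E\,\operatorname{Cov}_{\hat p_\pi}(y|d),\qquad R_\pi=\mathbb E\,(y-m_\pi(d))(y-m_\pi(d))^\top .$$

The *overconfidence factor* is

$$\kappa(\pi)=\inf\{\kappa\ge0:\ R_\pi\preceq\kappa V_\pi\},$$

with $\kappa(\pi)=\infty$ if either matrix is not finite. The prior is *conservative* if $\kappa(\pi)\le1$. Its *information loss* is

$$\mathcal L(\pi)=\mathbb E\,\mathrm{KL}\bigl(\mathbb P(\cdot\,|d)\,\big\|\,\hat p_\pi(\cdot\,|d)\bigr).$$

This notion of conservativeness is that of [14, Definition 5], since the covariance of $n_p$ cancels from both sides. The question to be answered is the following.

*For a given simplified model, does an exact or conservative prior exist, and how small can the overconfidence and the information loss be made?*

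## 3. Optimal Inference and Prediction

Except in Proposition 3(1), the reference model is linear and Gaussian:

$$x\sim N(0,\Sigma_x),\qquad \begin{bmatrix}g\\y\end{bmatrix}=Zx,\qquad Z=\begin{bmatrix}G\\Y\end{bmatrix}.$$

Put $\Omega=(I+\Sigma_x^{1/2}G^\top G\Sigma_x^{1/2})^{-1}$. The posterior covariance of $x$ is $\Sigma_{x|d}=\Sigma_x^{1/2}\Omega\Sigma_x^{1/2}$, and the posterior of $y$ is $N(Kd,P)$, where

$$K=Y\Sigma_{x|d}G^\top,\qquad P=Y\Sigma_{x|d}Y^\top .$$

These two matrices are collected in

$$\Lambda=Z\Sigma_{x|d}Y^\top=\begin{bmatrix}K^\top\\P\end{bmatrix}.$$

With $Y_0=Y\Sigma_x^{1/2}$, substitution gives

$$P=Y_0\Omega Y_0^\top,\qquad P-KK^\top=Y_0\Omega^2Y_0^\top . \tag{2}$$

Both matrices in (2) therefore have range $\mathcal Y=\operatorname{range}(Y_0)$, which also contains the range of $K$. The dimension of $\mathcal Y$ is

$$r=\operatorname{rank}(Y\Sigma_xY^\top)\le D_p,$$

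and this is also the rank of $\Lambda$ and of $\Sigma_{x|d}Y^\top$.

## 4. Model Simplifications

The following assumption is made in this section, in Proposition 2 and in Proposition 3(2). It is not needed for Proposition 1.

**Assumption 1.** The simplified model is linear, $P\succ0$, and $\tilde Y$ has full row rank.

The last requirement excludes only a trivial case. If $P\succ0$ and $\tilde Y$ is rank deficient, some uncertain combination of the predictions is reported with zero variance under every prior.

### 4.1 Standard Form

Let $\mathcal S=\tilde G(\ker\tilde Y)$. This is the set of changes in the simulated data that can be made without changing the simulated predictions. Let $\Pi$ be the orthogonal projector onto $\mathcal S^\perp$, and put $H=\Pi\tilde G\tilde Y^\dagger$, where $\dagger$ denotes the pseudoinverse. Writing $v$ as $\tilde Y^\dagger y$ plus an element of $\ker\tilde Y$ shows that

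$$\operatorname{range}(\tilde Z)=\{(a+Hy,\;y):\ a\in\mathcal S,\ y\in\mathbb R^{D_p}\}. \tag{3}$$

Split the data into $s=(I-\Pi)d$ and $e=\Pi d$, and define the residuals

$$\bar y=y-\mathbb E[y|s],\qquad \bar e=e-\mathbb E[e|s],\qquad t=H^\top\bar e .$$

The performance of the model will be expressed through three $D_p\times D_p$ matrices,

$$A=\mathbb E\,\bar y\bar y^\top,\qquad B=\mathbb E\,tt^\top,\qquad X=\mathbb E\,\bar y\,t^\top .$$

### 4.2 Quadratic Priors

For a symmetric matrix $Q$, define the gain $K_Q$ by $K_Qd=\mathbb E[y|s]+Qt$. The mean squared error matrix of this estimator has two useful forms:

$$M(Q)=A-XQ-QX^\top+QBQ=\operatorname{Cov}(y-K_Qg)+K_QK_Q^\top . \tag{4}$$

The first follows from $y-K_Qd=\bar y-Qt$, and the second from the independence of $n_d$. As for any estimator, $M(Q)\succeq P$.

For $Q\succ0$, put $\Lambda_Q=\begin{bmatrix}K_Q^\top\\Q\end{bmatrix}$. Since $\Pi K_Q^\top=HQ$, the columns of $\Lambda_Q$ belong to the space (3).

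**Definition 3 (Quadratic Prior).** For $Q\succ0$, the prior $\pi_Q$ is the image under $y\mapsto\tilde Z^\dagger\Lambda_QQ^{-1}y$ of the measure

$$\exp\bigl(-\tfrac12\,y^\top Q^{-1}(Q-K_QK_Q^\top)Q^{-1}y\bigr)\,dy .$$

Under this prior the simulated data are $K_Q^\top Q^{-1}y$. Multiplying by the likelihood and completing the square gives

$$\hat p_{\pi_Q}(\cdot\,|d)=N(K_Qd,Q),\qquad V_{\pi_Q}=Q,\qquad R_{\pi_Q}=M(Q). \tag{5}$$

If $Q\succ K_QK_Q^\top$, then $\pi_Q$ is a proper Gaussian prior. If only $Q\succeq K_QK_Q^\top$ holds, it is Gaussian with some flat directions.

## 5. Overcoming Model Simplifications

### 5.1 Exact Use of Simplified Models

Condition (1) allows the simplified model to match the whole joint distribution of data and predictions. Exactness concerns only the conditional distribution of the predictions, and this needs much less.

**Proposition 1 (Characterization of Exact Compensation).** *Let the reference model be linear and Gaussian.*

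1. *A simplified model $\tilde Z$, linear or not, has an exact prior if and only if there is a $g_0\in\mathbb R^{D_d}$ such that the image of $\tilde Z$ contains Lebesgue almost every point of the $r$-dimensional affine space*
$$(g_0,0)+\operatorname{range}(\Lambda). \tag{6}$$
*The prior can then be taken proper.*

2. *A linear simplified model has an exact prior if and only if*
$$\operatorname{rank}\begin{bmatrix}\tilde Z&\;Z\Sigma_{x|d}Y^\top\end{bmatrix}=\operatorname{rank}(\tilde Z). \tag{7}$$
*In that case $N(0,\hat\Sigma_v)$ is exact, where*
$$\hat\Sigma_v=\tilde Z^\dagger\Lambda\,(P-KK^\top)^\dagger\Lambda^\top\tilde Z^{\dagger\top}. \tag{8}$$

3. *The least number of parameters in a locally Lipschitz simplified model with an exact prior is $r$. It is attained by $\tilde Z=ZC$, where the columns of $C$ form a basis of $\operatorname{range}(\Sigma_{x|d}Y^\top)$.*

4. *If $\tilde Z=ZC$ and $Y\ne0$, then (1) holds if and only if (7) holds for every $\Sigma_x\succ0$.*

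The proof is in Appendix B.

Condition (1) asks the simplified model to reach all of $\operatorname{range}(Z)$, which can have dimension $D_d+D_p$. Condition (7) asks it to reach a subspace of dimension at most $D_p$. Over-constrained models can therefore be exact, and a single prediction needs only one suitably chosen parameter. Part 4 accounts for the difference: (1) is what is needed for one model to serve every possible reference prior.

Part 1 also limits what nonlinearity can offer. If $r\ge1$ and the closure of the image of a model contains no straight line, then no prior makes it exact for a linear Gaussian reference.

### 5.2 Conservative Use of Simplified Models

When (7) fails, it is natural to try to widen the prior until the scheme becomes conservative. However, a wider posterior also responds more strongly to the data, which can increase the actual error. The balance between these effects is measured by

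$$\kappa_*=2\max\Bigl\{\operatorname{Re}\lambda:\ \lambda\text{ is an eigenvalue of }A^{1/2}UB^{1/2}-X,\ \ U\in\mathbb C^{D_p\times D_p},\ \|U\|\le1\Bigr\},$$

where $\|\cdot\|$ is the spectral norm.

**Proposition 2 (Characterization of Conservative Compensation).** *Let the reference model be linear and Gaussian, and let Assumption 1 hold.*

1. *Every prior with finite $V_\pi$ and $R_\pi$ satisfies $R_\pi\succeq M(V_\pi)$.*

2. *The infimum of $\kappa(\pi)$ over all priors is $\kappa_*$. The infimum over proper priors is the same.*

3. *A conservative prior exists if and only if $\kappa_*\le1$. In that case the Riccati equation*
$$QBQ-(X+\tfrac12I)Q-Q(X+\tfrac12I)^\top+A=0 \tag{9}$$
*has a solution $Q_-\succ0$ such that $V_\pi\succeq Q_-$ for every conservative prior $\pi$.*

4. *If $\kappa_*\le1$, the prior $\pi_{Q_-}$ attains this bound, with reported and actual error matrices both equal to $Q_-$. It is Gaussian, possibly with flat directions, and is proper if $\operatorname{Cov}(y|g)\succ0$. If $\kappa_*<1$, some proper Gaussian prior is always conservative.*

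The proof is in Appendix C.

For a single prediction the two quantities are explicit:

$$\kappa_*=2\bigl(\sqrt{AB}-X\bigr),\qquad Q_-=\frac{2A}{1+2X+\sqrt{(1+2X)^2-4AB}} . \tag{10}$$

For several predictions, part 3 shows that there is no trade-off between them. Among conservative priors, $\pi_{Q_-}$ minimizes the reported variance of every linear combination at once. Its error $y-K_{Q_-}d$ has law $N(0,Q_-)$, so its credible ellipsoids have exactly their nominal coverage under $\mathbb P$.

The proposition also applies after any fixed linear filtering of the data, since Definition 2 involves only the joint law of $y$ and the data actually used. Under Assumption 1, the conservative schemes of [14, Propositions 2 and 4] are thus instances of $\kappa_*\le1$. The covariances they report for $y$ dominate the corresponding $Q_-$.

### 5.3 Least Information Loss

The last result allows the reference model to be nonlinear and non-Gaussian. The simplified model may be nonlinear in the following way.

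**Definition 4 (Partially Linear Model).** Let $\mu$ be the reference law of $y$. A simplified model is *partially linear* if its image is

$$\{(a+h(y),\;y):\ a\in\mathcal S,\ y\in\mathcal D\}$$

for a subspace $\mathcal S$, a Borel map $h:\mathbb R^{D_p}\to\mathcal S^\perp$, and a Borel set $\mathcal D$ with $\mu(\mathcal D)=1$.

This includes (3). With $\mathcal S=\{0\}$, it includes every simulator parameterized by the predictions themselves. The symbols $\Pi$, $s$ and $e$ keep their earlier meanings.

Let $\mathcal C$ be the set of laws $\gamma$ of $(d,y)$ that agree with $\mathbb P$ on the marginal of $d$ and on the marginal of $(s,y)$. With $I_\gamma$ denoting mutual information, define the entropic transport cost

$$\mathcal T(\gamma)=\tfrac12\,\mathbb E_\gamma|e-h(y)|^2+I_\gamma(d;y).$$

**Proposition 3 (Least Information Loss).**

1. *Let $\mathbb P$ be any reference law and let the simplified model be partially linear. Suppose $\mathbb E|d|^2$, $\mathbb E|h(y)|^2$ and $I_{\mathbb P}(d;y)$ are finite. Then*
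$$\inf_\pi\mathcal L(\pi)=\mathcal T(\mathbb P)-\inf_{\gamma\in\mathcal C}\mathcal T(\gamma). \tag{11}$$
*The infimum over proper priors is the same.*

2. *For a linear Gaussian reference under Assumption 1, this value is*
$$\tfrac12\log\frac{\det Q_{\mathrm{KL}}}{\det P}+\operatorname{tr}(Q_{\mathrm{KL}}B-X), \tag{12}$$
*and it is attained by $\pi_{Q_{\mathrm{KL}}}$, where*
$$Q_{\mathrm{KL}}=A^{1/2}\Bigl[\tfrac12I+\bigl(\tfrac14I+A^{1/2}BA^{1/2}\bigr)^{1/2}\Bigr]^{-1}A^{1/2}.$$

The proof is in Appendix D.

The loss can therefore be made arbitrarily small exactly when the reference law already solves the transport problem defined by the simplified misfit.

### 5.4 Summary

Consider a linear Gaussian reference under Assumption 1. If (7) holds, the simplification can be overcome completely. If (7) fails and $\kappa_*\le1$, it can be overcome conservatively, at a least cost in covariance of $Q_--P$. If $\kappa_*>1$, no prior is conservative.

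Gaussian priors, with flat directions allowed, suffice for exactness and for conservativeness. They do not always minimize the information loss, as Appendix A shows.

## 6. Discussion and Conclusions

This paper has determined when a change of prior can repair a simplified model. The rank condition of [14] has been replaced by an exact criterion, which also covers nonlinear simplified simulators and parameterizations. The question of exact or conservative priors for over-constrained linear models has been answered by (7) and by the test $\kappa_*\le1$. When that test fails, the modeller must change the model, the error model or the data used.

As with the compensated scheme of [14], the constructions require information from the reference model. The tests need only the $D_p$ columns of $\Lambda$, or the three matrices $A$, $B$ and $X$, but these must still be computed or judged.

Three questions are not resolved here.

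- **Nonlinear reference models.** Proposition 3(1) covers these, but the necessity arguments in Propositions 1 and 2 rely on a Gaussian reference.
- **General nonlinear simplified models.** The least information loss has been found only for partially linear models, and the least overconfidence only for linear ones.
- **Error-free measurements.** All results assume a nonsingular measurement error covariance.

## Appendix A. Example: Groundwater Head Prediction

Consider a two-zone version of the one-dimensional aquifer in [14], with a known boundary head. The head increments $x_1$ and $x_2$ across the zones are independent $N(0,\alpha)$ variables, with $\alpha>0$. The head is measured between the zones and predicted at the far end, so that

$$d=x_1+n_d,\qquad y=x_1+x_2 .$$

The simplified model has one parameter, the total increment. It assigns a fixed fraction $\beta>0$ of this to the first zone, so $C=(\beta,1-\beta)^\top$ and $\tilde Z=(\beta,1)^\top$. Condition (1) fails for every $\beta$. Here $\mathcal S=\{0\}$, and

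$$K=\frac{\alpha}{1+\alpha},\quad P=\frac{\alpha(2+\alpha)}{1+\alpha},\quad A=2\alpha,\quad B=\beta^2(1+\alpha),\quad X=\beta\alpha .$$

### A.1 Exact Scheme

Condition (7) holds exactly when $\beta=1/(2+\alpha)$. For $\alpha=1$ and $\beta=1/3$, equation (8) gives the prior variance $9/5$. The simplified posterior then has variance $(5/9+1/9)^{-1}=3/2$ and mean $d/2$, in agreement with $P$ and $Kd$.

### A.2 Conservative Scheme

The homogeneous model has $\beta=1/2$, and (10) gives

$$\kappa_*=\sqrt{2\alpha(1+\alpha)}-\alpha .$$

A conservative prior exists exactly when $\alpha\le1$.

At $\alpha=1$ one has $M(Q)-Q=(Q-2)^2/2$. The only conservative zero mean Gaussian prior thus has posterior variance $2$, which corresponds to prior variance $4$. Both narrower and wider Gaussian priors are overconfident.

At $\alpha=8$ one has $\kappa_*=4$. Whatever the prior, the mean squared error is then at least four times any finite average reported variance.

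### A.3 Information Loss

Let $\beta=1$ and $\alpha>2$. A zero mean Gaussian prior with posterior variance $Q$ has loss

$$\tfrac12\bigl[\log(Q/P)+A/Q+BQ-2X-1\bigr],$$

and a nonzero prior mean only adds to this. The expression is strictly decreasing for $Q<Q_{\mathrm{KL}}$, where $Q_{\mathrm{KL}}$ is the positive root of $(1+\alpha)Q^2+Q=2\alpha$. This root exceeds $1$, whereas every Gaussian or flat prior has $Q\le1$. By Proposition 3, some proper non-Gaussian prior has strictly smaller loss than all Gaussian priors.

## Appendix B. Proof of Proposition 1

Two general facts are used in the proofs.

First, let $\nu$ be the posterior law of $(g,y)=\tilde Z(v)$ at $d=0$. By Definition 1, the posterior law at any other $d$ is

$$e^{d^\top g}\,\nu(dg,dy)\Big/\int e^{d^\top g}\,d\nu . \tag{13}$$

Second, a Borel map between Euclidean spaces has a universally measurable right inverse on its image. This is a consequence of the Jankov–von Neumann theorem [11, Theorem 18.1]. Every finite measure concentrated on the image of $\tilde Z$ is therefore induced by a proper prior.

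Put $J=K^\top P^\dagger$. As $\operatorname{range}(K)\subseteq\mathcal Y=\operatorname{range}(P)$, one has $JP=K^\top$, and so

$$\operatorname{range}(\Lambda)=\{(Jy,y):\ y\in\mathcal Y\}.$$

For the same reason, $N(Kd,P)$ has a density proportional to $e^{d^\top Jy}$ with respect to $N(0,P)$.

**Part 1, necessity.** Suppose $\pi$ is exact. Taking $d=0$ shows that $y\sim N(0,P)$ under $\nu$. By (13), for each $d$ there is a constant $c(d)\in(0,\infty)$ such that

$$\int\varphi(y)\,e^{d^\top g}\,d\nu=c(d)\int\varphi(y)\,e^{d^\top Jy}\,d\nu$$

for all Borel $\varphi\ge0$. Put $w=g-Jy$, and choose $\varphi(y)=1_E(y)e^{-d^\top Jy}$ for a Borel set $E$. This gives

$$\int_{\{y\in E\}}e^{d^\top w}\,d\nu=c(d)\,\nu(y\in E).$$

Thus $w$ has the same finite moment generating function conditionally on every event $\{y\in E\}$ of positive probability. It follows that $w$ and $y$ are independent under $\nu$.

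By Lusin's theorem, the image of $\tilde Z$ contains a $\sigma$-compact set of full $\nu$-measure. Fubini's theorem now provides a value $g_0$ of $w$ such that $(g_0+Jy,y)$ lies in this set for $N(0,P)$-almost every $y$. Since $N(0,P)$ is equivalent to Lebesgue measure on $\mathcal Y$, this is the stated condition.

**Part 1, sufficiency.** On $\mathcal Y$, take the measure with density

$$\exp\bigl(-\tfrac12y^\top P^\dagger y+\tfrac12|g_0+Jy|^2\bigr). \tag{14}$$

The quadratic part of the exponent is $-\frac12y^\top P^\dagger(P-KK^\top)P^\dagger y$. By (2) this is negative definite on $\mathcal Y$, so (14) is a multiple of a Gaussian density.

Its image under $y\mapsto(g_0+Jy,y)$ is concentrated on the image of $\tilde Z$, and is therefore induced by a proper prior. Multiplying (14) by the likelihood $\exp(-\frac12|d-g_0-Jy|^2)$ leaves a function of $y$ proportional to $\exp(-\frac12y^\top P^\dagger y+d^\top Jy)$. The posterior is thus $N(Kd,P)$.

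**Part 2.** The image of a linear model is a closed subspace. If it contains almost all of (6), it contains all of (6), and taking differences shows that it contains $\operatorname{range}(\Lambda)$. This is (7).

Conversely, under (7) one may take $g_0=0$. The Gaussian (14) then has mean zero and covariance $P(P-KK^\top)^\dagger P$. The vector $v=\tilde Z^\dagger\Lambda P^\dagger y$ satisfies $\tilde Zv=(Jy,y)$ and has covariance (8).

**Part 3.** By part 1, the image of an exact model has Hausdorff dimension at least $r$. A locally Lipschitz image of $\mathbb R^{D_v}$ has dimension at most $D_v$, so $D_v\ge r$. The stated $C$ has $r$ columns and satisfies $\operatorname{range}(ZC)=\operatorname{range}(\Lambda)$.

**Part 4.** Condition (1) means $\operatorname{range}(ZC)=\operatorname{range}(Z)$, which implies (7).

For the converse, fix a nonzero $u\in\operatorname{range}(Y^\top)$. As $\Sigma_x$ ranges over the positive definite matrices, $\Sigma_{x|d}=(\Sigma_x^{-1}+G^\top G)^{-1}$ fills a nonempty open set of symmetric matrices. Such a set spans all symmetric matrices, so the vectors $\Sigma_{x|d}u$ span $\mathbb R^{D_x}$. If (7) always holds, $Z$ maps each of them into $\operatorname{range}(ZC)$, and (1) follows. ∎

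## Appendix C. Proof of Proposition 2

A matrix is called stable if all its eigenvalues have negative real part. Two published results are needed.

*Strict bounded real lemma* [16]. Let $F$, $B_1$, $C_1$ be real matrices, with $F$ stable and $\sup_{\omega\in\mathbb R}\|C_1(i\omega I-F)^{-1}B_1\|<1$. Then

$$F^\top Q+QF+QB_1B_1^\top Q+C_1^\top C_1$$

is negative definite for some $Q\succ0$. It also vanishes for some $Q\succeq0$ for which $F+B_1B_1^\top Q$ is stable.

*Brascamp–Lieb inequality* [2]. A Gaussian with covariance $Q\succ0$, conditioned on a convex set of positive measure, has covariance at most $Q$.

**Part 1.** As $V_\pi$ is finite, $\int|y|^2e^{d^\top g}d\nu$ is finite for almost every $d$. This integral is convex in $d$, so it is finite everywhere. Differentiation of (13) under the integral is therefore allowed. It shows that $m_\pi$ is smooth, with Jacobian equal to the posterior cross covariance of $y$ and $g$. By (3), $\Pi g=Hy$ under $\nu$, and hence

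$$\nabla m_\pi(d)\,\Pi=\operatorname{Cov}_{\hat p_\pi}(y|d)\,H^\top .$$

Under $\mathbb P$, write $d=s+\mathbb E[e|s]+\bar e$. The vector $\bar e$ is Gaussian on $\mathcal S^\perp$ and independent of $s$. Denote its covariance by $\Sigma_e$, and put $V=V_\pi$. The function $m_\pi$ is square integrable because $R_\pi$ is finite, and the derivative above is integrable because $V$ is finite. Gaussian integration by parts in $\bar e$, for fixed $s$, gives

$$\mathbb E\,m_\pi(d)\,\bar e^\top=VH^\top\Sigma_e=\mathbb E\,(K_Vd)\,\bar e^\top .$$

The remainder $\rho=m_\pi(d)-K_Vd$ therefore satisfies $\mathbb E\,\rho\,\bar e^\top=0$. Now decompose

$$y-K_Vd=(y-Kd)+\bigl(\mathbb E[\bar y|\bar e]-Vt\bigr).$$

The first term has mean zero and is independent of $d$. The second is linear in $\bar e$. Both are orthogonal to $\rho$, so

$$R_\pi=M(V)+\mathbb E\,\rho\rho^\top\succeq M(V).$$

**Part 2, lower bound.** Suppose $R_\pi\preceq\kappa V$ with $\kappa\ge0$ and both matrices finite. Since $R_\pi\succeq P\succ0$, it follows that $V\succ0$. Part 1 gives $M(V)\preceq\kappa V$.

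Let $\|U\|\le1$, and let $\xi\ne0$ satisfy $\xi^*(A^{1/2}UB^{1/2}-X)=\lambda\xi^*$. Multiplying on the right by $V\xi$ and taking real parts gives

$$\begin{aligned}2\operatorname{Re}\lambda\;\xi^*V\xi&=2\operatorname{Re}\bigl(\xi^*A^{1/2}UB^{1/2}V\xi\bigr)-\xi^*(XV+VX^\top)\xi\\&\le\xi^*\bigl(A+VBV-XV-VX^\top\bigr)\xi\\&\le\kappa\,\xi^*V\xi .\end{aligned}$$

Hence $\kappa\ge\kappa_*$.

**Part 2, upper bound.** Let $\kappa>\kappa_*$. Taking $U=0$ shows that $F=-X^\top-\frac\kappa2I$ is stable. For $\operatorname{Re}z=\kappa/2$, put

$$T(z)=B^{1/2}(zI+X)^{-1}A^{1/2}.$$

Suppose that $T(z)u=\sigma u'$ for unit vectors $u,u'$ and some $\sigma\ge1$. Set $U=uu'^*/\sigma$ and $\xi=(zI+X)^{-1}A^{1/2}u$. Then $\|U\|\le1$, $\xi\neq0$, and

$$(A^{1/2}UB^{1/2}-X)\xi=A^{1/2}u-X\xi=z\xi .$$

This contradicts $\kappa>\kappa_*$, so $\|T(z)\|<1$ on the whole line. As $T$ is continuous and vanishes at infinity, the supremum is also below one.

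Apply the bounded real lemma with $B_1=B^{1/2}$ and $C_1=A^{1/2}$. The transfer function is $T(\kappa/2+i\omega)^\top$, and the quadratic expression is $M(Q)-\kappa Q$. There are thus matrices $Q\succ0$ and $Q_\kappa\succeq0$ with

$$M(Q)\prec\kappa Q, \tag{15}$$

$$M(Q_\kappa)=\kappa Q_\kappa,\qquad F_\kappa:=Q_\kappa B-X-\tfrac\kappa2I\ \text{ stable}. \tag{16}$$

By (5) and (15), $\kappa(\pi_Q)<\kappa$.

To obtain a proper prior, restrict $\pi_Q$ to $|y|\le n$. The posterior becomes $N(K_Qd,Q)$ conditioned on this ball, and its covariance is at most $Q$. Its mean vanishes at $d=0$ by symmetry. The Jacobian of the mean is the covariance multiplied by $Q^{-1}K_Q$, so the mean is bounded by a constant multiple of $|d|$, uniformly in $n$. By dominated convergence, the reported and actual error matrices tend to $Q$ and $M(Q)$. The strict inequality (15) therefore persists for large $n$.

**Part 3.** Necessity of $\kappa_*\le1$ follows from part 2. Suppose now that $\kappa_*\le1$, so that $Q_\kappa$ exists for all $\kappa\in(1,2]$. The first step is to show that these matrices are bounded.

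Since $\ker B\subseteq\ker X$, one can write $X=X_0B^{1/2}$. Put

$$A_0=A-X_0X_0^\top,\qquad L=Q_\kappa B^{1/2}-X_0,\qquad W=B^{1/2}L .$$

The equation in (16) becomes $\kappa Q_\kappa=A_0+LL^\top$. Multiplying it on the right by $B^{1/2}$ gives

$$L(\kappa I-W^\top)=A_0B^{1/2}-\kappa X_0 . \tag{17}$$

Multiply (17) on the left by $B^{1/2}$ and take the trace. This shows that $\kappa\operatorname{tr}W-\operatorname{tr}(WW^\top)$ is bounded for $\kappa\in(1,2]$, and so $W$ is bounded.

The matrix $W$ has the same eigenvalues as $LB^{1/2}=Q_\kappa B-X$. By (16), their real parts are below $\kappa/2$. Every eigenvalue of $\kappa I-W^\top$ thus has modulus at least $1/2$. This matrix is bounded and its determinant is bounded away from zero, so its inverse is bounded. By (17), $L$ is bounded, and hence so is $Q_\kappa$.

Let $Q_-$ be a limit of $Q_\kappa$ along a sequence $\kappa\downarrow1$. Then $M(Q_-)=Q_-$, which is (9), and $Q_-=M(Q_-)\succeq P\succ0$. By (5), the prior $\pi_{Q_-}$ is conservative.

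Now let $\pi$ be any conservative prior, and put $V=V_\pi$. Part 1 gives $M(V)\preceq V\preceq\kappa V$ for $\kappa>1$. With $\Delta=V-Q_\kappa$, subtracting (16) gives

$$F_\kappa\Delta+\Delta F_\kappa^\top=-\Theta,\qquad \Theta=\kappa V-M(V)+\Delta B\Delta\succeq0 .$$

As $F_\kappa$ is stable,

$$\Delta=\int_0^\infty e^{\tau F_\kappa}\,\Theta\,e^{\tau F_\kappa^\top}d\tau\succeq0 .$$

Passing to the limit gives $V\succeq Q_-$.

**Part 4.** Both error matrices of $\pi_{Q_-}$ equal $Q_-$ by (5) and (9). The second form of (4) gives

$$Q_--K_{Q_-}K_{Q_-}^\top=\operatorname{Cov}(y-K_{Q_-}g)\succeq\operatorname{Cov}(y|g)\succeq0 .$$

So $\pi_{Q_-}$ is Gaussian, possibly with flat directions, and it is proper when $\operatorname{Cov}(y|g)\succ0$.

If $\kappa_*<1$, apply (15) with $\kappa=1$. Then $Q\succ M(Q)\succeq K_QK_Q^\top$, so $\pi_Q$ is a proper, conservative Gaussian prior. ∎

## Appendix D. Proof of Proposition 3

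The following standard properties of relative entropy on Euclidean spaces are used [7, Section 1.4 and Appendix C]. It is convex and lower semicontinuous, with weakly compact sublevel sets in its first argument. It obeys the chain rule. For bounded $f$, it satisfies the Gibbs formula

$$\log\int e^f\,dk=\sup_\eta\Bigl\{\int f\,d\eta-\mathrm{KL}(\eta\|k)\Bigr\},$$

with the supremum attained at $\eta\propto e^fk$.

**Part 1, reduction.** Define

$$c(d,y)=\tfrac12|\Pi d-h(y)|^2,\qquad z(d)=\int e^{-c(d,y)}\mu(dy),\qquad k(dy|d)=\frac{e^{-c(d,y)}}{z(d)}\,\mu(dy).$$

Let $\mathbb P_0$ be the law under which $d$ has its reference marginal and $y$ has conditional law $k$. Jensen's inequality gives $0\ge\log z\ge-\int c\,d\mu$, so $\log z$ is integrable. For $\gamma\in\mathcal C$ the cost $c$ is $\gamma$-integrable, and

$$\mathrm{KL}(\gamma\|\mathbb P_0)=\mathcal T(\gamma)+\mathbb E\log z(d).$$

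In particular $\mathrm{KL}(\mathbb P\|\mathbb P_0)$ is finite. With $\delta=\inf_{\gamma\in\mathcal C}\mathrm{KL}(\gamma\|\mathbb P_0)$, the claim (11) becomes

$$\inf_\pi\mathcal L(\pi)=\mathrm{KL}(\mathbb P\|\mathbb P_0)-\delta .$$

For a function $f(s,y)$, write $\psi_f(d)=\log\int e^{f(s,y)}k(dy|d)$.

**Part 1, lower bound.** Let $\mathcal L(\pi)<\infty$. Under $\nu$, write $g=a+h(y)$ with $a\in\mathcal S$, and let $\nu_y$ be the marginal of $y$. By (13),

$$\hat p_\pi(dy|d)\propto\exp\bigl(d^\top h(y)\bigr)\,w(s,y)\,\nu_y(dy),\qquad w(s,y)=\int\exp(s^\top a)\,\nu(da|y).$$

For each $s$, the function $w(s,\cdot)$ is positive and finite $\nu_y$-almost everywhere. Each posterior is therefore equivalent to $\nu_y$, and finiteness of the loss forces $\mu\ll\nu_y$. The part of $\nu_y$ that is absolutely continuous with respect to $\mu$ thus has a density $u$ with $0<u<\infty$ almost everywhere. Put

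$$f=\log(wu)+\tfrac12|h|^2,\qquad\psi=\psi_f .$$

Both functions are finite $\mathbb P_0$-almost surely.

After normalization, the absolutely continuous part of $\hat p_\pi(\cdot\,|d)$ is $e^{f-\psi}k(\cdot\,|d)$. Finite mutual information gives $\mathbb P(\cdot\,|d)\ll\mu$ for almost every $d$, so this normalization cannot increase the loss. Hence

$$\mathcal L(\pi)\ge\mathrm{KL}(\mathbb P\,\|\,e^{f-\psi}\mathbb P_0)=\mathrm{KL}(\mathbb P\|\mathbb P_0)-\mathbb E(f-\psi). \tag{18}$$

Here $f-\psi$ is $\mathbb P$-integrable because both divergences are finite.

Let $\gamma\in\mathcal C$ have $\mathrm{KL}(\gamma\|\mathbb P_0)<\infty$. Apply the inequality $\theta\phi\le\theta\log\theta-\theta+e^\phi$ with $\theta=d\gamma/d\mathbb P_0$ and $\phi=f-\psi$. It shows that $(f-\psi)^+$ is $\gamma$-integrable and that

$$\mathbb E_\gamma(f-\psi)\le\mathrm{KL}(\gamma\|\mathbb P_0).$$

The functions $f$ and $\psi$ need not be separately integrable, so a truncation is used, as in [15]. Let $f^{(n)}$ and $\psi^{(n)}$ be their values clipped to $[-n,n]$. The marginal constraints in $\mathcal C$ give

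$$\mathbb E_\gamma(f^{(n)}-\psi^{(n)})=\mathbb E(f^{(n)}-\psi^{(n)}).$$

The positive and negative parts of $f^{(n)}-\psi^{(n)}$ increase to those of $f-\psi$. By monotone convergence, $\mathbb E(f-\psi)=\mathbb E_\gamma(f-\psi)$. Taking the infimum over $\gamma$ gives $\mathbb E(f-\psi)\le\delta$, and (18) yields the lower bound.

**Part 1, duality.** For a finite signed measure $\eta$ on $\mathcal S\times\mathbb R^{D_p}$, let $\Phi(\eta)$ be the infimum of $\mathrm{KL}(\gamma\|\mathbb P_0)$ over laws $\gamma$ with the reference marginal of $d$ and with $(s,y)$-marginal $\eta$. An empty infimum is $+\infty$.

The function $\Phi$ is convex, nonnegative and not identically infinite. Its sublevel sets are continuous images of weakly compact sets, so it is lower semicontinuous in the duality with the bounded continuous functions $C_b$. By the chain rule and the Gibbs formula, its convex conjugate at $f\in C_b$ is $\mathbb E\psi_f$. The Fenchel–Moreau theorem, applied at the reference law of $(s,y)$, gives

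$$\delta=\sup_{f\in C_b}\mathbb E(f-\psi_f). \tag{19}$$

**Part 1, upper bound.** Fix $f\in C_b$. Consider the finite measure on $\mathcal S\times\mathcal D$ given by

$$\exp\Bigl(f(a/n,y)+\tfrac12|a|^2-\tfrac1{2n}|a|^2\Bigr)\,1_{\{|a|\le n^2\}}\,da\,\mu(dy),$$

where $da$ is a unit point mass if $\mathcal S=\{0\}$. Its image under $(a,y)\mapsto(a+h(y),y)$ is induced by a proper prior $\pi_n$.

The likelihood is $\exp(-\frac12|s-a|^2-c(d,y))$. Substituting $a=n\sigma$ and integrating over $\sigma$ gives

$$\hat p_{\pi_n}(dy|d)\propto e^{f_n(s,y)}\,k(dy|d),$$

where $e^{f_n(s,y)}$ is the mean of $e^{f(\sigma,y)}$ for $\sigma\sim N(s,I/n)$ on $\mathcal S$, conditioned on $|\sigma|\le n$. Thus $|f_n|\le\sup|f|$, and $f_n\to f$ pointwise. By bounded convergence,

$$\mathcal L(\pi_n)=\mathrm{KL}(\mathbb P\|\mathbb P_0)-\mathbb E(f_n-\psi_{f_n})\longrightarrow\mathrm{KL}(\mathbb P\|\mathbb P_0)-\mathbb E(f-\psi_f).$$

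Together with (19), this completes the proof of part 1.

**Part 2.** Here $h(y)=Hy$, and the hypotheses of part 1 hold because $P\succ0$. Write $Q=Q_{\mathrm{KL}}$. Diagonalizing $A^{1/2}BA^{1/2}$ shows that

$$Q+QBQ=A. \tag{20}$$

Let $\gamma_*$ be the law under which $d$ has its reference marginal and $y\,|\,d\sim N(K_Qd,Q)$. Given $s$, the vector $y$ is then Gaussian with mean $\mathbb E[y|s]$ and covariance $QBQ+Q=A$. Hence $\gamma_*\in\mathcal C$.

In the conditional log densities of both $\gamma_*$ and $\mathbb P_0$, the only term coupling $y$ with $\Pi d$ is $y^\top H^\top d$. So $\log(d\gamma_*/d\mathbb P_0)$ is a quadratic in $(s,y)$ plus a quadratic in $d$, and it has the same mean under every $\gamma\in\mathcal C$. Consequently

$$\mathrm{KL}(\gamma\|\mathbb P_0)=\mathrm{KL}(\gamma\|\gamma_*)+\mathrm{KL}(\gamma_*\|\mathbb P_0)\qquad\text{for all }\gamma\in\mathcal C .$$

It follows that $\delta=\mathrm{KL}(\gamma_*\|\mathbb P_0)$. The least loss is therefore $\mathrm{KL}(\mathbb P\|\gamma_*)$, which equals $\mathcal L(\pi_Q)$ by (5). The formula for the divergence between Gaussians gives

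$$\mathcal L(\pi_Q)=\tfrac12\Bigl[\log\frac{\det Q}{\det P}+\operatorname{tr}\bigl(Q^{-1}M(Q)\bigr)-D_p\Bigr].$$

By (4) and (20), $\operatorname{tr}(Q^{-1}M(Q))=D_p+2\operatorname{tr}(QB-X)$, and (12) follows. ∎
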